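\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{One Source Domain Determines a Universal Feature-Extractor\\ for Variational Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many source domains are needed to learn a transferable feature-extractor for image reconstruction. The model is the regularizer $\|h(g(x))\|_{2,1}$ of Chen, Ding and Ye, with a shared $k$-channel extractor $g$ and one convolutional adapter $h$ per domain. Existing transfer theory rests on task diversity, which takes at least $k$ source tasks for an unrestricted extractor with linear heads. We prove that one domain is enough for this model. For an open and dense set of true extractors, the regularizer of a single domain determines all $k$ channels up to an invertible matrix, with Lipschitz stability. The competing extractor may be any bounded function with the same receptive field and number of channels. Consequently, a smooth model that fits the reconstructions of one domain with sufficiently varied patches transfers to every adapter and every forward operator. For a smoothed norm and a strongly convex target problem, the target mean squared error is at most a constant times the source error, uniformly in the image size. The effect comes from the spatial extent of the adapter. With $1\times1$ adapters, or with one more layer of receptive field in the learned extractor, no choice of $k-1$ source domains is enough.
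\end{abstract}

\section{Introduction}

Learned regularizers give accurate image reconstructions, but they need training data that many applications cannot supply. Transfer learning (TL) addresses this by training most of the model on source domains where data are plentiful. Chen, Ding and Ye \cite{CDY} proposed to do so with the regularizer $\|h(g(x))\|_{2,1}$. The feature-extractor $g$ is learned on the sources by bi-level optimization and then frozen. Only the adapter $h$, a single $3\times3$ convolutional layer, is trained on a new domain. They learn $16$ complex channels from two or three source domains, and report transfer to new anatomies, to new sampling ratios, and from natural images to magnetic resonance (MR) images.

The analysis in \cite{CDY} concerns the lower-level solver. It leaves open the question on which the method rests: why should an extractor fitted to so few domains be universal? The available theory suggests that it should not be. Each domain sees the extractor through one scalar functional. With fewer domains than channels, an extractor could store the few scalar quantities that the sources need and discard the rest. Task diversity conditions \cite{Du,TJJ} are imposed to exclude this behavior.

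This work shows that the convolution in the adapter already excludes it. The adapter combines features from several overlapping windows before the norm is taken. If we vary two opposite corner pixels of the region entering one term of the regularizer, that term becomes the distance between points on two curves in feature space. The other terms add unknown offsets to these distances. Such data determine both curves up to an isometry. The isometry could depend on all remaining pixels, but weight sharing forces it to be constant. Our main results are as follows.
\begin{enumerate}
\item The regularizer of one domain determines a generic extractor up to an invertible matrix, with a Lipschitz estimate. No network structure is imposed on the competing extractor (Theorem \ref{thm:rigid}).
\item It suffices to match reconstructions. These may be arbitrary Clarke stationary points of the nonsmooth nonconvex problem, and the training set may be finite (Theorem \ref{thm:source}).
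\item The learned extractor transfers to every target adapter. In the smooth, strongly convex case, one domain satisfies a task diversity inequality with no additive error (Theorem \ref{thm:transfer}).
\item For $1\times1$ adapters, or for a learned extractor with a larger receptive field, at least $k$ domains are necessary (Proposition \ref{prop:sharp}). The correct receptive field and width can be detected from the source domain alone (Proposition \ref{prop:select}).
\end{enumerate}

\paragraph{Paper organization}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:method} describes the model. Section \ref{sec:analysis} proves the main theorems. Section \ref{sec:examples} verifies their assumptions in examples and shows which parts of the architecture are needed. Section \ref{sec:conclusion} gives our conclusions.

\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, and $|z|_\tau=(\|z\|^2+\tau^2)^{1/2}$ for $\tau\ge0$. Pixels take values in $\R^c$, and $J\subset\R^c$ is a fixed compact cube of relevant intensities. The restriction of an image $x$ to a set $S$ of pixels is $x_S$. The norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_{H^1}$ refer to independent pixels uniformly distributed on $J$. We let $\E_u$ average over pixel $u$ and put $\Delta_u=\mathrm{Id}-\E_u$. The $\Delta_u$ are commuting orthogonal projections in $L^2$. We use the Efron--Stein inequality $\|F-\E F\|_{L^2}^2\le\sum_u\|\Delta_uF\|_{L^2}^2$.

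\section{Related work}\label{sec:related}

Early guarantees for shared representations improve with the number of source tasks \cite{Maurer}. Du et al.\ \cite{Du} and Tripuraneni, Jordan and Jin \cite{TJJ} obtained guarantees that improve with the total number of samples. They assume task diversity, which bounds the best target error attainable with a representation by its source error. The condition remains central in later work \cite{Zhang,Shimizu}. For linear heads it is verified by requiring the source heads to span the feature space. Xu and Tewari \cite{XT} asked how many tasks nonlinear heads require, and showed that certain ReLU heads need exponentially many. They also observed that one task with many observed outputs can act as many tasks. This does not explain our setting, where the adapter outputs are hidden behind a norm and a sum over pixels; see Proposition \ref{prop:sharp}. Sample error bounds for learned regularizers, such as \cite{Alberti,Ratti}, concern a fixed data distribution.

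The closest identifiability results are those of Khemakhem et al.\ \cite{ICE} and Roeder, Metz and Kingma \cite{Roeder}. They recover features up to a linear or affine map from energies that are bilinear in two sets of features. The basic theorem of \cite{ICE} uses $k+1$ values of a conditioning variable, such as a domain label. The idea that neighboring observations can replace such labels comes from nonlinear independent component analysis \cite{HM,Halva}, where independent latent processes are mixed by an injective map at each site. Other results identify the weights of a network from its input--output map \cite{Fefferman}. These compare networks with networks and rely on the activation function.

Our geometric tools come from rigidity theory. The role of quadrics in bipartite frameworks is due to Bolker and Roth \cite{BR}; see \cite{CGT} for global rigidity and \cite{Cros} for distances with clock offsets. Squaring such distances to obtain a low-rank matrix is a standard step in microphone self-calibration \cite{PN}. We prove the version we need, because it must hold uniformly over a family of configurations that need not be generic.

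\paragraph{Our contributions}
To our knowledge, this is the first proof that a single source task with a scalar energy identifies a nonparametric convolutional representation and guarantees its transfer. We assume no independent latent components and no injectivity of the extractor. The windows overlap, and the learned extractor may have any depth, hidden width and activation.

\section{Method}\label{sec:method}

Fix integers $k,w,\kappa\ge2$, which are the number of channels, the receptive field of the extractor, and the kernel size of the adapter. Put $v=w+\kappa-1$ and
\[
W=\{0,\dots,w-1\}^2,\qquad K=\{0,\dots,\kappa-1\}^2,\qquad V=W+K,\qquad B=V-V .
\]
The last elements of $K$ and $V$ are $\bar a=(\kappa-1,\kappa-1)$ and $\bar v=(v-1,v-1)$. Images live on a periodic square grid $\Lambda$ with $n$ pixels and side at least $2v-1$, so that $B$ embeds in $\Lambda$.

An \emph{extractor} is a Borel map $g:(\R^c)^W\to\R^k$, applied to every window of the image. An \emph{adapter} is a family $H=(H_a)_{a\in K}$ of real $k\times k$ matrices. They define
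\begin{equation}\label{eq:model}
q_{H,g}(x_V)=\sum_{a\in K}H_a\,g(x_{a+W}),\qquad R_{H,g}(x)=\sum_{p\in\Lambda}|q_{H,g}(x_{p+V})|_\tau .
\end{equation}
Here $\tau\ge0$ is fixed. The case $\tau=0$ is the $(2,1)$-norm, and $\tau>0$ is a common smoothing of it. The architecture of \cite{CDY} has $c=2$, $k=32$, $w=9$ and $\kappa=3$. We count a complex channel as two real ones, and take the adapter layer to be real-linear. A \emph{reconstruction} from a measurement $y$ is a Clarke stationary point of $f(\cdot\,;y)+R_{H,g}$, where $f$ is the data fidelity. For MR imaging, $f(x;y)=\frac12\|\mathbf{PF}x-y\|^2$ with a mask $\mathbf P$ and the unitary Fourier transform $\mathbf F$.

As usual in TL theory, we suppose that the domains do share a representation. Thus there is an unknown \emph{reference} extractor $g$, with adapter $H$ on the source domain and adapter $G$ on a target domain.

\paragraph{Step 1: Fit one source domain}
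Training produces a pair $(H',g')$. We abbreviate $q=q_{H,g}$ and $q'=q_{H',g'}$, and likewise $R$ and $R'$. Let $y$ be a random source measurement, drawn from a population or from a finite training set. Let $x$ and $x'$ be measurable choices of reconstructions from $y$ under $R$ and $R'$. The source error $\eps$ is defined by
\begin{equation}\label{eq:eps}
\eps^2=\tfrac1n\,\E\|x'-x\|^2 .
\end{equation}
If both models fit the ground truth with root mean squared error at most $\eps_0$ per pixel, then $\eps\le2\eps_0$. If $x$ is the conditional mean of the ground truth given $y$, then $\eps^2$ is the excess risk of the learned model. Our results depend on the training procedure only through $\eps$. With several source domains, they apply to any one of them.

\paragraph{Step 2: Fit a target adapter}
The extractor $g'$ is frozen and a new adapter is trained. The target has its own fidelity $\hat f$, so its forward operator may be different. We ask whether $g'$ admits an adapter that reproduces $R_{G,g}$ for \emph{every} $G$.

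\section{Analysis}\label{sec:analysis}

\begin{definition}
A family of points in $\R^k$ is \emph{$m$-rich} if no nonzero polynomial of degree at most $m$ vanishes on it. It is \emph{rich} if it is $D$-rich for $D=2^{2k+7}$.
\end{definition}

Richness is preserved by invertible affine maps. Every rich set has a finite rich subset, and richness of a finite family is an open condition.

\begin{assumption}
The reference extractor is continuous on $J^W$, and the following hold.
\begin{itemize}
\item[(A1)] Let $u=(0,0)$ or $u=(w-1,w-1)$, and fix the other pixels in $J$. As pixel $u$ ranges over $J$, the values of $g$ form a rich set.
\item[(A2)] Fix all pixels except $(0,w-1)$ and $(w-1,0)$ in $J$. On $J\times J$, no nontrivial linear combination of the channels of $g$ is a function of the first of these pixels plus a function of the second.
\item[(A3)] The matrices $H_0$, $H_{\bar a}$ and $\sum_aH_a$ are invertible.
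\end{itemize}
\end{assumption}

Almost every adapter satisfies (A3). Proposition \ref{prop:generic} shows that (A1) and (A2) hold for an open dense set of extractors, and for almost all weights of a $\tanh$ network.

\subsection{Distances with unknown offsets}

In this subsection $(X_i)$ and $(Y_j)$ are finite families in $\R^k$, and $d_{ij}=|X_i-Y_j|_\tau$. We use the following observation several times. For $\alpha\in\R$, $X\in\R^k$ and an affine function $\ell$,
\begin{equation}\label{eq:cone}
\alpha|X-Y|_\tau=\ell(Y)\ \text{ for all $Y$ in a $2$-rich set}\quad\Longrightarrow\quad\alpha=0\ \text{ and }\ \ell=0 .
\end{equation}
Indeed, squaring gives a polynomial identity. Its quadratic part has rank at most one on the right, and rank $k\ge2$ on the left unless $\alpha=0$.

\begin{lemma}\label{lem:roots}
Let $Y_1,\dots,Y_m$ be distinct, with $m\le2k+5$, and put $d_j(X)=|X-Y_j|_\tau$. Let $F$ be a nontrivial linear combination of the $d_j$, or of the products $d_jd_l$ with $j<l$. Then some nonzero polynomial of degree at most $D/2$ vanishes wherever $F$ does.
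\end{lemma}

\begin{proof}
Since $k\ge2$, the polynomials $d_j^2$ are irreducible over $\R$, and no two are proportional. So no product of a nonempty subset of them is a square in the field $\R(X)$. Adjoining their square roots therefore gives an extension of degree $2^m$, with the products of distinct $d_j$ as a basis. Each of the $2^m$ expressions $F(\pm d_1,\dots,\pm d_m)$ is a nonzero element of this field. Their product is even in every $d_j$. It is thus a nonzero polynomial in $X$ of degree at most $2^{m+1}\le D/2$, and it vanishes wherever $F$ does.
\end{proof}

\begin{lemma}\label{lem:offset}
Let $(X_i)$ and $(Y_j)$ be rich, and suppose that the matrix $((\alpha_i+\beta_j)d_{ij})$ has rank at most $2k+3$. After adding a suitable constant to all $\alpha_i$ and subtracting it from all $\beta_j$, the subfamilies indexed by $S=\{i:\alpha_i=0\}$ and $T=\{j:\beta_j=0\}$ are $2$-rich.
\end{lemma}

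\begin{proof}
A rich family has more than $D$ distinct points. Choose $2k+5$ columns with distinct $Y_j$. They satisfy two independent linear relations, so for all $i$,
\begin{equation}\label{eq:relations}
\sum_j\mu_j(\alpha_i+\beta_j)d_{ij}=0,\qquad\sum_j\nu_j(\alpha_i+\beta_j)d_{ij}=0 .
\end{equation}
Multiply the first by $\sum_l\nu_ld_{il}$, multiply the second by $\sum_l\mu_ld_{il}$, and subtract. This eliminates $\alpha_i$ and gives
\[
\sum_{j<l}(\beta_j-\beta_l)(\mu_j\nu_l-\mu_l\nu_j)\,d_{ij}d_{il}=0\qquad\text{for all }i .
\]
By Lemma \ref{lem:roots} and richness, every coefficient vanishes. Hence $\beta_j=\beta_l$ whenever $(\mu_j,\nu_j)$ and $(\mu_l,\nu_l)$ are linearly independent. These vectors span $\R^2$, so two nonzero parallel ones are both independent of a third. Therefore $\beta_j$ takes a single value on the indices with $(\mu_j,\nu_j)\ne0$. Shift this value to zero.

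Now \eqref{eq:relations} gives $\alpha_i\sum_j\mu_jd_{ij}=0$. By Lemma \ref{lem:roots}, a nonzero polynomial of degree at most $D/2$ vanishes at all $X_i$ with $i\notin S$. So $(X_i)_{i\in S}$ is $D/2$-rich. If $\beta_j\ne0$ at $2k+4$ distinct points $Y_j$, Lemma \ref{lem:roots} would make the corresponding columns independent on the rows $S$, contrary to the rank bound. Hence the $Y_j$ with $j\notin T$ lie on at most $2k+3$ hyperplanes, and $(Y_j)_{j\in T}$ is $(D-2k-3)$-rich.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $\mathcal K$ be a compact set of pairs $(X,Y)$ of rich families with fixed finite index sets, and let $L_1>0$. There is a constant $C$ with the following property. Suppose that $(X,Y)\in\mathcal K$, that $\|X_i'\|,\|Y_j'\|\le L_1$, and that for some real numbers $\alpha_i,\beta_j$,
\[
\big|\,|X_i'-Y_j'|_\tau-d_{ij}-\alpha_i-\beta_j\big|\le\delta\qquad\text{for all }i,j .
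\]
Then some orthogonal matrix $O$ satisfies $\|X_i'-Y_j'-O(X_i-Y_j)\|\le C\delta$ for all $i,j$.
\end{lemma}

\begin{proof}
\emph{The exact problem.} Let $\delta=0$. Squaring gives
\begin{equation}\label{eq:squared}
2(\alpha_i+\beta_j)d_{ij}=\|X_i'-Y_j'\|^2-\|X_i-Y_j\|^2-(\alpha_i+\beta_j)^2 .
\end{equation}
The right side equals $2\langle X_i,Y_j\rangle-2\langle X_i',Y_j'\rangle-2\alpha_i\beta_j$ plus a function of $i$ and a function of $j$. Its rank is at most $2k+3$, so Lemma \ref{lem:offset} provides $S$ and $T$. On $S\times T$ the primed and unprimed distances agree. Fixing $i_0\in S$ and $j_0\in T$, we get
\[
\langle X_i'-X_{i_0}',Y_j'-Y_{j_0}'\rangle=\langle X_i-X_{i_0},Y_j-Y_{j_0}\rangle\qquad(i\in S,\ j\in T).
\]
These are two factorizations of a matrix of rank $k$. Hence $X_i'=OX_i+z$ on $S$ and $Y_j'=O^{-\top}Y_j+z'$ on $T$, for some invertible $O$. The polynomial $\|OX+z-O^{-\top}Y-z'\|^2-\|X-Y\|^2$ has degree at most two and vanishes on a product of $2$-rich sets, so it is zero. Setting $X=Y$ gives $O=O^{-\top}$ and $z=z'$.

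Undo this isometry, so that the points agree on $S$ and $T$. For an arbitrary $i$ and all $j\in T$, \eqref{eq:squared} becomes
\[
2\alpha_id_{ij}=\|X_i'\|^2-\|X_i\|^2-\alpha_i^2-2\langle X_i'-X_i,Y_j\rangle .
\]
By \eqref{eq:cone}, $X_i'=X_i$. Symmetrically, $Y_j'=Y_j$ for all $j$. So the two configurations are congruent.

\emph{The linearized problem.} Suppose that
\begin{equation}\label{eq:linear}
\langle X_i-Y_j,\dot X_i-\dot Y_j\rangle=(\alpha_i+\beta_j)d_{ij}\qquad\text{for all }i,j .
\end{equation}
We claim that $(\dot X,\dot Y)$ is an infinitesimal isometry, that is, $\dot X_i=AX_i+z$ and $\dot Y_j=AY_j+z$ with $A^\top=-A$. The left side has rank at most $2k+2$, so Lemma \ref{lem:offset} again provides $S$ and $T$. On $S\times T$,
\[
\langle\dot X_i-\dot X_{i_0},Y_j-Y_{j_0}\rangle=-\langle X_i-X_{i_0},\dot Y_j-\dot Y_{j_0}\rangle .
\]
Both subfamilies span $\R^k$ affinely, so $\dot X_i=AX_i+z$ on $S$ and $\dot Y_j=-A^\top Y_j+z'$ on $T$ for some $A,z,z'$. As before, the polynomial $\langle X-Y,AX+A^\top Y+z-z'\rangle$ is zero. Setting $Y=0$ gives $A^\top=-A$ and $z=z'$. Subtracting this infinitesimal isometry does not change \eqref{eq:linear}. We then have $\langle X_i-Y_j,\dot X_i\rangle=\alpha_id_{ij}$ for every $i$ and all $j\in T$, so $\dot X_i=0$ by \eqref{eq:cone}. Symmetrically $\dot Y_j=0$, which proves the claim.

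\emph{Stability.} Let $\rho$ be the Euclidean distance from $(X',Y')$ to the set of configurations congruent to $(X,Y)$. It suffices to prove $\rho\le C\delta$. Otherwise there is a sequence of instances with $\rho>0$ and $\delta/\rho\to0$. Since $\rho$ is bounded, $\delta\to0$. Move each $(X',Y')$ by an isometry so that the distance is attained at $(X,Y)$. Then $(X'-X,Y'-Y)/\rho$ is a unit vector orthogonal to all infinitesimal isometries at $(X,Y)$.

Pass to a subsequence along which both configurations, this unit vector, and the bounded matrix $(d_{ij}'-d_{ij})/\rho$ converge, where $d_{ij}'=|X_i'-Y_j'|_\tau$. The matrices of the form $(\alpha_i+\beta_j)$ form a closed subspace. So the limiting configurations solve the exact problem, and $\rho\to0$. Since $\delta/\rho\to0$, the limit of $(d_{ij}'-d_{ij})/\rho$ also lies in this subspace. Divide
\[
(d_{ij}'-d_{ij})(d_{ij}'+d_{ij})=\|X_i'-Y_j'\|^2-\|X_i-Y_j\|^2
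\]
by $\rho$ and take the limit. The limiting unit vector solves \eqref{eq:linear}. It is therefore an infinitesimal isometry, and orthogonal to itself, a contradiction.
\end{proof}

\subsection{Identifiability analysis}

Fix $L\ge1$. From now on, the learned pair satisfies
\begin{equation}\label{eq:bounded}
\sup_{J^W}\|g'\|\le L,\qquad\max_a\|H_a'\|\le L .
\end{equation}
The letter $C$ denotes constants that depend only on $g$, $H$, $L$, $\tau$, $J$ and the integers $c,k,w,\kappa$. They do not depend on the learned pair or on $n$. We measure the difference between the two regularizers by
\[
\cE=\|\Delta_0(R'-R)\|_{L^2}.
\]
This quantity involves only the pixels in $B$. By translation invariance, it is zero exactly when $R'-R$ is almost everywhere constant on $J^\Lambda$. The only translate of $V$ containing both $0$ and $\bar v$ is $V$ itself, so
\begin{equation}\label{eq:mixed}
E:=\Delta_0\Delta_{\bar v}(|q'|_\tau-|q|_\tau)=\Delta_0\Delta_{\bar v}(R'-R),\qquad\|E\|_{L^2}\le\cE .
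\end{equation}

\begin{lemma}\label{lem:gauge}
Under (A1) and (A3), there is a measurable orthogonal matrix function $O$ of the pixels in $V\setminus\{0,\bar v\}$ such that $\|q'-Oq\|_{L^2}\le C\|E\|_{L^2}$.
\end{lemma}

\begin{proof}
Write $s=x_0$, $t=x_{\bar v}$, and $z$ for the other pixels of $V$. Among the windows $a+W$, pixel $0$ belongs only to $W$ and pixel $\bar v$ only to $\bar a+W$. Hence
\[
q=X_z(s)-Y_z(t),\qquad X_z(s)=H_0g(x_W),\qquad Y_z(t)=-\sum_{a\ne0}H_ag(x_{a+W}),
\]
and similarly for $q'$. By (A1) and (A3), the ranges of $X_z$ and $Y_z$ are rich.

For a given $z$, choose a tuple $(s_1,\dots,s_m,t_1,\dots,t_m)$ such that $(X_z(s_i))$ and $(Y_z(t_j))$ are rich. This persists on the product of a compact neighborhood $Z$ of $z$ and a compact neighborhood $\Sigma\subset J^{2m}$ of the tuple. Finitely many such $Z$ cover all values of $z$, so it suffices to treat one. Append two arbitrary values $s_0,t_0\in J$ to the tuple. The resulting configurations form a compact set to which Lemma \ref{lem:finite} applies.

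Fix $z\in Z$, and write $E_z$ for $E$ as a function of $(s,t)$. The function $|q'|_\tau-|q|_\tau-E_z$ is a function of $s$ plus a function of $t$. So Lemma \ref{lem:finite} applies with $\delta^2=\sum_{i,j=0}^mE_z(s_i,t_j)^2$. Since $\Sigma$ has positive measure, we can fix a tuple in $\Sigma$ for which
\[
\E_{s_0,t_0}\,\delta^2\le C\|E_z\|_{L^2}^2 .
\]
For every $(s_0,t_0)$, the lemma gives an orthogonal $O_1$ with $\|(q'-O_1q)(s_i,t_j)\|\le C\delta$ for $0\le i,j\le m$. Applied without $s_0$ and $t_0$, it gives an orthogonal $O$, independent of $(s_0,t_0)$, with the same bound for $i,j\ge1$. The vectors $q(s_i,t_1)$, $i\ge1$, span $\R^k$, uniformly on $Z\times\Sigma$. Hence $\|O-O_1\|\le C\delta$, and $\|(q'-Oq)(s_0,t_0)\|\le C\delta$. It follows that
\[
\min_{O\text{ orthogonal}}\E_{s,t}\|q'-Oq\|^2\le C\|E_z\|_{L^2}^2 .
\]
The objective is measurable in $z$ and continuous on a compact group, so a minimizer can be chosen measurably. Integrating over $z$ completes the proof.
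\end{proof}

The matrix $O$ may still vary from image to image. We now remove this freedom, using the fact that the same extractor acts on every window.

\begin{theorem}\label{thm:rigid}
Assume (A1)--(A3). For every pair $(H',g')$ satisfying \eqref{eq:bounded}, there are an invertible matrix $M$ with $\|M\|+\|M^{-1}\|\le C$ and an orthogonal matrix $O_*$ such that
\begin{equation}\label{eq:main}
\|g'-Mg\|_{L^2}+\max_{a\in K}\|H_a'M-O_*H_a\|\le C\,\cE .
\end{equation}
In particular, if $R'-R$ is constant on $J^\Lambda$, then $g'=Mg$ almost everywhere on $J^W$.
\end{theorem}

Replacing $(H_a,g)$ by $(O_*H_aM^{-1},Mg)$ never changes the regularizer, so $M$ and $O_*$ cannot be removed from the statement.

\begin{proof}
We may assume that $\cE$ is below a small constant, since otherwise $M=O_*=\mathrm{Id}$ works. Write $F\approx F'$ for $\|F-F'\|_{L^2}\le C\cE$. This relation is preserved by each $\Delta_u$, by conditional expectations, and by bounded matrix factors. Put $\Box=\Delta_{(0,w-1)}\Delta_{(w-1,0)}$.

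We need a cancellation rule. Let $\varphi$ be one of $\Delta_0g$, $\Delta_{(w-1,w-1)}g$ and $\Box g$. Average $\varphi\varphi^\top$ over the pixel or pixels that were differenced. The result is continuous in the other pixels and positive definite by (A1) or (A2), hence uniformly positive definite. So for a matrix function $A$ that does not depend on the differenced pixels,
\begin{equation}\label{eq:cancel}
\|A\|_{L^2}\le C\|A\varphi\|_{L^2}.
\end{equation}

\emph{The corner matrices are invertible.} Lemma \ref{lem:gauge} gives $q'\approx Oq$. Applying $\Delta_0$, we obtain
\begin{equation}\label{eq:corner}
H_0'\,\Delta_0g'(x_W)\approx OH_0\,\Delta_0g(x_W).
\end{equation}
Multiply by a unit row vector $z^\top$. By \eqref{eq:cancel} and (A3), the right side has norm at least $1/C$, while the left side has norm at most $L\|z^\top H_0'\|$. Since $\cE$ is small, $\|(H_0')^{-1}\|\le C$. Applying $\Delta_{\bar v}$ instead gives $\|(H_{\bar a}')^{-1}\|\le C$.

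\emph{The rotation depends only on the overlap.} The left side of \eqref{eq:corner} depends only on $x_W$. Subtracting the conditional expectation given $x_W$ yields $(O-\E[O\,|\,x_W])H_0\Delta_0g\approx0$. By \eqref{eq:cancel}, $O\approx\E[O\,|\,x_W]$. In the same way $O\approx\E[O\,|\,x_{\bar a+W}]$. The pixels are independent, so composing the two conditional expectations gives
\[
O\approx P(x_{W_0}):=\E[O\,|\,x_{W_0}],\qquad W_0=W\cap(\bar a+W)=\{\kappa-1,\dots,w-1\}^2 .
\]
Thus $q'\approx P(x_{W_0})q$. If $W_0$ is empty, $P$ is already constant.

\emph{The rotation is constant.} The only translate of $W$ containing both $a+(0,w-1)$ and $a+(w-1,0)$ is $a+W$. For $a=0$ and $a=\bar a$, neither pixel lies in $W_0$, because $\kappa\ge2$. Difference $q'\approx Pq$ in these two pixels, and rename $x_{a+W}$ as $\xi$. The two choices of $a$ give
\[
\Box g'(\xi)\approx(H_0')^{-1}P(\xi_{W_0})H_0\,\Box g(\xi),\qquad
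\Box g'(\xi)\approx(H_{\bar a}')^{-1}P(\xi_{W_0-\bar a})H_{\bar a}\,\Box g(\xi).
\]
The left sides are the same function. Subtracting and using \eqref{eq:cancel}, we find
\[
P(\xi_{W_0})\approx U_1P(\xi_{W_0-\bar a})U_2,\qquad U_1=H_0'(H_{\bar a}')^{-1},\quad U_2=H_{\bar a}H_0^{-1}.
\]
Regard $\xi$ as part of an independent uniform field on $\mathbb Z^2$. The relation then holds after every translation. Iterating it $w$ times gives $P(\xi_{W_0})\approx U_1^wP(\xi_{W_0-w\bar a})U_2^w$. The two sides depend on disjoint sets of pixels. Conditioning on $\xi_{W_0}$ shows that $P$, and hence $O$, is within $C\cE$ of a constant matrix. Let $O_*$ be an orthogonal matrix nearest to that constant. Then $O\approx O_*$ and $q'\approx O_*q$.

\emph{Recovery of the adapter.} Since $O_*$ is constant, we can now difference at the two corners of any window. This gives $H_a'\Box g'\approx O_*H_a\Box g$ for all $a\in K$. Put $M=(H_0')^{-1}O_*H_0$, so that $M$ and $M^{-1}$ are bounded. The case $a=0$ reads $\Box g'\approx M\Box g$. Hence $(H_a'M-O_*H_a)\Box g\approx0$, and \eqref{eq:cancel} gives $H_a'M\approx O_*H_a$.

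\emph{Recovery of the extractor.} Let $e=g'-Mg$. We now have
\begin{equation}\label{eq:conv}
\sum_{a\in K}H_a'\,e(x_{a+W})\approx0 .
\end{equation}
For $u\in W$, applying $\Delta_u$ gives
\[
H_0'\,\Delta_ue(x_W)\approx-\sum_{a\ne0,\ u-a\in W}H_a'\,(\Delta_{u-a}e)(x_{a+W}).
\]
Each $u-a$ on the right precedes $u$ lexicographically. By induction, $\Delta_ue\approx0$ for all $u$, and the Efron--Stein inequality gives $e\approx\E e$. Taking expectations in \eqref{eq:conv} gives $(\sum_aH_a')\E e\approx0$. The matrix $\sum_aH_a'\approx O_*(\sum_aH_a)M^{-1}$ has a bounded inverse by (A3). Therefore $e\approx0$.
\end{proof}

\subsection{Transfer analysis}

Training observes reconstructions and never the values of the regularizer. Under undersampling, the reconstructions typically occupy a null set of images. Since the regularizer is local, it is enough that their small patches are varied.

\begin{assumption}
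In addition to \eqref{eq:bounded}, we assume the following.
\begin{itemize}
\item[(A4)] The maps $g$ and $g'$ are differentiable, and their derivatives are bounded by $L$ and $L$-Lipschitz. For each $y$, the gradient $\nabla f(\cdot\,;y)$ is $L$-Lipschitz.
\item[(A5)] Let $p\in\Lambda$ be uniform and independent of $y$. There is a finite partition of $J^B$ into Borel cells $Z$, of diameter at most $\eta$ and normalized volume $|Z|>0$, such that the reference reconstruction satisfies $\mathbb P(x_{p+B}\in Z)\ge|Z|/L$ for every cell.
\end{itemize}
\end{assumption}

Assumption (A4) is the kind of regularity used for the convergence analysis in \cite{CDY}. If the law of $x_{p+B}$ dominates $1/L$ times the uniform law on $J^B$, then (A5) holds for every $\eta>0$, and we may put $\eta=0$ below. If it dominates $2/L$ times the uniform law, then $N_s\ge2$ independent training images satisfy (A5) with
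\[
\eta=C(\log N_s/N_s)^{1/(c|B|)}
\]
with probability at least $1-1/N_s$, once $N_s$ is large. To see this, use equal subcubes as cells. By the Chernoff bound, a given cell fails with probability at most $\exp(-N_s|Z|/(4L))$, and a union bound applies.

We call an adapter $G$ \emph{regular} if $|q_{G,g}|_\tau\ge1/L$ on $J^V$. When $\tau>0$ and $L\ge1/\tau$, every adapter is regular.

\begin{theorem}\label{thm:source}
Assume (A1)--(A5). Let $\eps$ be the source error \eqref{eq:eps}, and let $M$ be the matrix of Theorem \ref{thm:rigid}. Then:
\begin{enumerate}
\item For every $\tau\ge0$, $\ \|g'-Mg\|_{L^2}\le C(\eps+\eta)^{1/2}$.
\item If $H$ is regular, then $\|g'-Mg\|_{H^1}\le C(\eps+\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both left sides are bounded, so we may assume that $\eps+\eta$ is small. For a patch $\xi\in(\R^c)^B$, let
\[
r(\xi)=\sum_{p\in-V}|q(\xi_{p+V})|_\tau
\]
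be the sum of the terms involving the central pixel, and define $r'$ likewise. Both functions are $C$-Lipschitz, and $\cE=\|\Delta_0(r'-r)\|_{L^2}$.

Draw $\xi$ uniformly from $J^B$. Then draw $(y,p)$ conditionally on $x_{p+B}$ lying in the cell of $\xi$. By (A5), the resulting law of $(y,p)$ is at most $L$ times the original one. Put
\[
\xi^1=x_{p+B},\qquad\xi^2=x'_{p+B},\qquad\zeta=-\nabla_pf(x;y),\qquad\zeta'=-\nabla_pf(x';y),
\]
where $\nabla_p$ is the gradient in pixel $p$. Let $\delta=\|\xi^1-\xi\|+\|\xi^2-\xi\|+\|\zeta-\zeta'\|$. Under the original law, $\E\|\xi^1-\xi^2\|^2=|B|\eps^2$ and $\E\|\zeta-\zeta'\|^2\le L^2\eps^2$. Under the new law we therefore have
\begin{equation}\label{eq:delta}
\E\delta^2\le C(\eps+\eta)^2 .
\end{equation}

By the sum and chain rules for Clarke subdifferentials, stationarity gives
\[
-\nabla f(x;y)=\sum_{z\in\Lambda}\nabla[q(x_{z+V})]^\top\omega_z,
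\]
where $\omega_z$ is a subgradient of $|\cdot|_\tau$ at $q(x_{z+V})$. The same holds for $x'$. Let $h$ be supported on the central pixel. Convexity of $|\cdot|_\tau$ and Taylor's formula for $q$ and $q'$ give
\begin{equation}\label{eq:weak}
r(\xi^1+h)\ge r(\xi^1)+\langle\zeta,h\rangle-C\|h\|^2,\qquad r'(\xi^2-h)\ge r'(\xi^2)-\langle\zeta',h\rangle-C\|h\|^2 .
\end{equation}
Add these inequalities, move both base points to $\xi$, and average over $(y,p)$. For $\|h\|\le1$ and $\bar\delta(\xi)=\E[\delta\,|\,\xi]$, we obtain
\[
r'(\xi)-r'(\xi-h)\le r(\xi+h)-r(\xi)+C\big(\|h\|^2+\bar\delta(\xi)\big).
\]
Consider a segment in $J^B$ parallel to one coordinate of the central pixel, and take $h$ along it with length $\lambda\le1$. Integrate over the segment and divide by $\lambda$. Each difference quotient integrates to the increment between the endpoints, up to $C\lambda$. Using both signs of $h$, we see that the oscillation of $r'-r$ on each coordinate line in $J^B$ is at most $C(\lambda+\lambda^{-1}\int\bar\delta)$, with the integral over that line. The Efron--Stein inequality in the $c$ coordinates and \eqref{eq:delta} give
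\[
\cE\le C\big(\lambda+(\eps+\eta)/\lambda\big).
\]
Choosing $\lambda=(\eps+\eta)^{1/2}$ yields
\begin{equation}\label{eq:Ebound}
\cE\le C(\eps+\eta)^{1/2},
\end{equation}
and Theorem \ref{thm:rigid} proves the first claim. The function $e=g'-Mg$ is bounded and Lipschitz on a cube of dimension $cw^2$. Integrating near a maximum point gives $\sup\|e\|^{2+cw^2}\le C\|e\|_{L^2}^2$, so
\begin{equation}\label{eq:sup}
\sup_{J^W}\|g'-Mg\|\le C(\eps+\eta)^\theta,\qquad\theta=\frac1{2+cw^2}.
\end{equation}

Now suppose that $H$ is regular. By \eqref{eq:main}, \eqref{eq:Ebound} and \eqref{eq:sup}, $q'$ is uniformly close to $O_*q$ on $J^V$. So $|q|_\tau$ and $|q'|_\tau$ are bounded below on a fixed neighborhood of $J^V$. Hence $r$ and $r'$ have $C$-Lipschitz gradients on a neighborhood of $J^B$ of fixed radius. If $\delta$ is below this radius, then $\zeta=\nabla_0r(\xi^1)$ and $\zeta'=\nabla_0r'(\xi^2)$, so $\|\nabla_0(r'-r)(\xi)\|\le C\delta$. For larger $\delta$ this bound holds because the gradients are bounded. By \eqref{eq:delta} and the Poincar\'e inequality on $J$,
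\begin{equation}\label{eq:grad}
\cE\le C\|\nabla_0(r'-r)\|_{L^2}\le C(\eps+\eta).
\end{equation}
Theorem \ref{thm:rigid} now gives the $L^2$ part of the second claim.

It remains to bound the derivatives. Let $\approx$ now mean equality up to $C(\eps+\eta)$ in $L^2$. Put $\omega_z=q(\xi_{z+V})/|q(\xi_{z+V})|_\tau$, and define $\omega_z'$ likewise. By \eqref{eq:main} and regularity, $\omega_z'\approx O_*\omega_z$ and $H_a'\approx O_*H_aM^{-1}$. Let $\partial$ differentiate in one coordinate of the central pixel, and put
\[
F_z=\partial\big[(M^{-1}g'-g)(\xi_{z+W})\big],\qquad z\in-W .
\]
The derivatives of $g'$ are bounded, so the relation $\partial(r'-r)\approx0$ from \eqref{eq:grad} becomes
\begin{equation}\label{eq:peel}
\sum_{z\in-W}\sum_{a\in K}\langle\omega_{z-a},H_aF_z\rangle\approx0 .
\end{equation}
We prove $F_z\approx0$ by induction in lexicographic order. Given $z$, delete the terms with earlier indices from \eqref{eq:peel}, and let $u=z-\bar a$. The remaining $F_{z'}$ depend only on pixels after $u$. The first pixel entering $\omega_{z'-a}$ is $z'-a$, which comes after $u$ unless $z'=z$ and $a=\bar a$. Applying $\Delta_u$ therefore leaves
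\[
\langle\Delta_u\omega_u,H_{\bar a}F_z\rangle\approx0 .
\]
As pixel $u$ varies, $q(\xi_{u+V})$ ranges over a rich set. By \eqref{eq:cone}, no nonzero linear functional of $\omega_u$ is then constant. So the covariance of $\omega_u$ in pixel $u$ is positive definite, uniformly by continuity and compactness. Since $F_z$ does not depend on pixel $u$ and $H_{\bar a}$ is invertible, $F_z\approx0$. As $z$ ranges over $-W$, the central pixel takes every position in the window. This proves the second claim.
\end{proof}

The first claim also covers inexact solutions of the type computed in \cite{CDY}. Let $\tau=0$, and suppose that the objective with Huber smoothing level $\sigma$ has gradient norm at most $\sigma\sqrt n$ at $x'$. The vectors $\omega=q'/\max(\|q'\|,\sigma)$ satisfy $\|\omega\|\le1$ and $\langle\omega,q'\rangle\ge\|q'\|-\sigma/4$. So \eqref{eq:weak} holds up to $C\sigma$, with $\zeta'$ changed by the gradient residual at pixel $p$. The claim follows with $\eps+\sigma$ in place of $\eps$.

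We can now show that the learned extractor is universal.

\begin{theorem}\label{thm:transfer}
Assume (A1)--(A5), and let $\theta=1/(2+cw^2)$. Let $G$ be any target adapter with $\max_a\|G_a\|\le L$, and put $G_a'=G_aM^{-1}$. Let $\hat f$ be any continuously differentiable target fidelity. Then:
\begin{enumerate}
\item For every $\tau\ge0$,
\[
\sup_{x\in J^\Lambda}\tfrac1n\big|R_{G',g'}(x)-R_{G,g}(x)\big|\le C(\eps+\eta)^\theta .
\]
In particular, the two target objectives coincide on $J^\Lambda$ when $\eps=\eta=0$.
\item Let $H$ and $G$ be regular. Suppose that the reference target reconstruction $\hat x$ lies in $J^\Lambda$, and that its patch $\hat x_{p+B}$ at a uniform location has density at most $L$ relative to the uniform law on $J^B$. If $\hat f+R_{G',g'}$ is $\mu$-strongly convex for every measurement, its minimizer $\hat x'$ satisfies
\begin{equation}\label{eq:diversity}
\tfrac1n\,\E\|\hat x'-\hat x\|^2\le C\mu^{-2}(\eps+\eta)^2 .
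\end{equation}
\item Let the true target images lie in $J^\Lambda$, and reconstruct by minimizing over $J^\Lambda$. Let $\mathcal G\ni G'$ be a compact set of adapters, with matrices of norm at most $L'$, whose objectives with extractor $g'$ are all $\mu$-strongly convex on $J^\Lambda$. Let Step 2 minimize the squared error over $\mathcal G$ on $N$ independent target pairs. With probability at least $1-\beta$, its risk per pixel exceeds that of the reference model by at most
\[
C\sqrt{\frac{(\eps+\eta)^\theta}{\mu}}+C\sqrt{\frac{k^2\kappa^2\log(2+L'N/\mu)+\log(2/\beta)}{N}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
With $e=g'-Mg$ we have
\begin{equation}\label{eq:targetq}
q_{G',g'}-q_{G,g}=\sum_aG_aM^{-1}e(x_{a+W}).
\end{equation}
Since $|\cdot|_\tau$ is $1$-Lipschitz, the first claim follows from \eqref{eq:sup}.

For the second claim, $R_{G,g}$ is continuously differentiable near $\hat x$, and $\nabla\hat f(\hat x)=-\nabla R_{G,g}(\hat x)$. If $|z|_\tau>0$, every subgradient of $|\cdot|_\tau$ at $z'$ is within $2\|z'-z\|/|z|_\tau$ of $z/|z|_\tau$. Let $\zeta$ be a subgradient of $\hat f+R_{G',g'}$ at $\hat x$. By \eqref{eq:targetq} and regularity, $\|\zeta_p\|$ is at most $C$ times the sum of $\|e\|+\|\nabla e\|$ over the windows of $\hat x$ inside $p+B$. The density bound gives $\frac1n\E\|\zeta\|^2\le C\|e\|_{H^1}^2$. Strong convexity gives $\|\hat x'-\hat x\|\le\|\zeta\|/\mu$, and Theorem \ref{thm:source} yields \eqref{eq:diversity}.

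For the last claim, suppose that two objectives differ by at most $n\lambda$ on $J^\Lambda$ and that one is $\mu$-strongly convex. Their minimizers are then at squared distance at most $4n\lambda/\mu$. So their squared errors per pixel differ by at most $C\sqrt{\lambda/\mu}$. Together with the first claim, this bounds the excess risk of $G'$ by the first term. Also, $n^{-1}R$ is $C$-Lipschitz in the adapter. Hence a net of $\mathcal G$ with mesh $\mu/N$ approximates every loss within $C/\sqrt N$. There is such a net with at most $(C(1+L'N/\mu))^{k^2\kappa^2}$ elements. The losses lie in $[0,\operatorname{diam}(J)^2]$, so Hoeffding's inequality and a union bound give the second term.
\end{proof}

For $\eta=0$, inequality \eqref{eq:diversity} bounds the target squared error by a constant times the source squared error. When the reference reconstructions are conditional means, this is the task diversity inequality of \cite{TJJ}, with one source task and no additive error. The assumptions compare only the laws of patches. The laws of whole source and target images may be mutually singular, as one expects for natural and MR images.

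\section{Examples and discussions}\label{sec:examples}

\subsection{Verification of the assumptions}

\begin{proposition}\label{prop:generic}
\begin{enumerate}
\item The extractors satisfying (A1) and (A2) form an open dense subset of $C(J^W;\R^k)$.
\item Let $g$ be a $\tanh$ network with $m\ge2$ layers of $3\times3$ convolutions, $k$ channels per layer and arbitrary biases, so that $w=2m+1$. At each of the four kernel corners, suppose that the first column of the first-layer matrix has rationally independent entries, and that the matrices of the later layers are invertible. Then $g$ satisfies (A1) and (A2).
\end{enumerate}
\end{proposition}

The conditions in the second claim hold for almost all real weights. They also hold for almost all complex weights when $\tanh$ acts separately on real and imaginary parts.

\begin{proof}
Assumption (A1) says that the Gram matrix of the monomials of degree at most $D$ in $g$, averaged over the corner pixel, is positive definite for all values of the other pixels. Assumption (A2) says the same of the channels of $\Box g$, averaged over two pixels. By compactness, both conditions are open.

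For density, take a polynomial map and add a small nonzero multiple of $(e^{\lambda_j\ell(\xi)})_{j\le k}$. Here $\ell(\xi)$ is the sum of the first coordinates of all pixels, and the $\lambda_j$ are rationally independent. As a function of the first coordinate $s$ of a corner pixel, channel $j$ is a polynomial plus a nonzero multiple of $e^{\lambda_js}$. The functions $s,e^{\lambda_1s},\dots,e^{\lambda_ks}$ are algebraically independent, so the channels are too. This gives (A1). For the two corners in (A2), with first coordinates $s$ and $t$, the derivative $\partial_s\partial_t$ of channel $j$ is a polynomial plus a nonzero multiple of $e^{\lambda_j(s+t)}$. These derivatives are linearly independent, which gives (A2).

For the second claim, fix everything except the first coordinate $s$ of a corner pixel. This pixel reaches the output only through the corresponding kernel corner in each layer. In the first layer it produces
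\[
\tanh(\lambda_js+b_j)=\pm\frac{1-c_jZ_j}{1+c_jZ_j},\qquad Z_j=e^{-2|\lambda_j|s},\quad c_j>0 .
\]
Each later layer applies an invertible affine map and then $\tanh$. So in every layer the corner feature is a curve $\Psi(Z(s))$, where $\Psi$ is an analytic local diffeomorphism near $Z=0$.

We claim that a real analytic function $F$ on $\R^k$ that vanishes on an arc of this curve is zero. By analyticity it vanishes along the curve for all real $s$. Suppose that the Taylor series of $F\circ\Psi$ at $0$ is nonzero. By rational independence, exactly one of its monomials $Z^\alpha$ minimizes $\sum_j\alpha_j|\lambda_j|$. This term dominates as $s\to\infty$, a contradiction. So $F$ vanishes on an open set, and hence everywhere. This proves the claim and (A1).

In the two corners of (A2), the output has the form $\tanh(X(s)+Y(t))$. Here $X$ and $Y$ are invertible affine images of such curves from layer $m-1$. Suppose that $\phi=\langle z,\tanh(\cdot)\rangle$ makes this additive in $s$ and $t$. For points $X_0,Y_0$ on the two arcs, the function
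\[
\phi(X+Y)-\phi(X+Y_0)-\phi(X_0+Y)+\phi(X_0+Y_0)
\]
vanishes on the product of the arcs. Applying the claim in each variable shows that it vanishes identically. Then $\phi$ is affine, so $z=0$.
\end{proof}

\paragraph{Patch coverage under undersampling}
Assumption (A5) is compatible with undersampled measurements. Let $f(x;y)=\frac12\|\mathbf{PF}x-y\|^2+\frac\lambda2\|x\|^2$, with $\lambda$ larger than the weak convexity constant of $R$. Suppose that the Cartesian mask has at least $2v-1$ lines, which is $21$ for the architecture of \cite{CDY}. The reconstruction $x(y)$ is unique and Lipschitz. It differs from $(1+\lambda)^{-1}(\mathbf{PF})^*y$ by a bounded amount, because $R$ is Lipschitz. The linear map $y\mapsto((\mathbf{PF})^*y)_{p+B}$ is onto, by the Vandermonde determinant.

On every affine subspace parallel to a fixed complement of its kernel, $y\mapsto x(y)_{p+B}$ is thus a bounded perturbation of an affine isomorphism. It is onto by Brouwer's theorem. Since it is Lipschitz, the preimage of a Borel set $Z\subset J^B$ has volume at least a constant times $|Z|$, and these preimages stay bounded. Gaussian noise gives $y$ a positive continuous density. By Fubini's theorem, (A5) holds with $\eta=0$ for some $L$ depending on the problem.

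\subsection{Role of the architecture}

The next result shows that Theorem \ref{thm:rigid} fails as soon as the learned extractor can see all of $V$. In it we also allow $\kappa=1$. Its hypothesis on $g$ is open and dense, by the proof of Proposition \ref{prop:generic}.

\begin{proposition}\label{prop:sharp}
Let $g$ be continuous, and suppose that its values on constant windows in $J^W$ form a $2$-rich set. Let $H^1,\dots,H^I$ be any source adapters with $I<k$. There is a continuous $k$-channel extractor $g'$ with window $V$ that reproduces all $I$ source regularizers exactly. For almost every $G$, however, no adapter $G'$ makes $R_{G',g'}-R_{G,g}$ constant on $J^\Lambda$.
\end{proposition}

\begin{proof}
Put $\nu=(\|q_{H^i,g}\|)_{i\le I}$ and $g'=(\nu,0)$. The adapter that selects channel $i$ at offset $0$ reproduces $R_{H^i,g}$. Suppose that $R_{G',g'}-R_{G,g}$ is constant, and let $\bar G=\sum_aG_a$. By QR factorization, $\|(\sum_aG_a')g'\|=\|T\nu\|$ for a triangular $I\times I$ matrix $T$. On constant images we therefore have, for some $\lambda\in\R$,
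\[
g^\top\bar G^\top\bar Gg=(|T\nu|_\tau+\lambda)^2-\tau^2 .
\]
By $2$-richness, $\bar G^\top\bar G$ is a linear function of the values of the left side at finitely many fixed constant images. So it lies in a fixed locally Lipschitz image of $\R^{I(I+1)/2+1}$. Since $I(I+1)/2+1<k(k+1)/2$, this is a null set of symmetric matrices. The map $G\mapsto\bar G^\top\bar G$ is a submersion wherever $\bar G$ is invertible, so such $G$ form a null set.
\end{proof}

For $\kappa=1$ we have $V=W$, so this counterexample has the correct receptive field. The number of source domains needed thus drops from at least $k$ to one when the adapter grows from $1\times1$ to $2\times2$. For $\kappa=3$, the counterexample needs the receptive field of one additional $3\times3$ layer. It is as smooth as $g$ wherever the source features do not vanish.

\paragraph{Determining the receptive field and width}
The values of $w$ and $k$ matter, but a choice that is too small reveals itself on the source domain.

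\begin{proposition}\label{prop:select}
Assume (A1)--(A5) and \eqref{eq:bounded}, but let the learned pair have receptive field $w'$ and $k'$ channels. If $w'<w$, or if $w'=w$ and $k'<k$, then $\eps+\eta\ge1/C$.
\end{proposition}

\begin{proof}
The proof of \eqref{eq:Ebound} is unchanged, so it suffices to show $\cE\ge1/C$. If $w'<w$, no term of $R'$ involves both $0$ and $\bar v$. Then $\cE\ge\|\Delta_0\Delta_{\bar v}|q|_\tau\|_{L^2}$, which is positive by Lemma \ref{lem:gauge} with $q'=0$. If $w'=w$ and $k'<k$, pad the pair with zero channels and apply Theorem \ref{thm:rigid}. The last row of $M$ has norm at least $1/C$. By (A1), the last channel of $g'-Mg$ then has $L^2$ norm at least $1/C$.
\end{proof}

For small $\eta$, the pair $(w,k)$ is therefore the lexicographically smallest one that can fit the source domain accurately. One should minimize the receptive field first and the number of channels second.

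\paragraph{Current limitations}
The results assume that the domains share an extractor and that the source patches cover $J^B$. The constants come from compactness. They may be very large, since corner pixels can have little influence on a deep extractor, so the theorems do not predict the numerical gains in \cite{CDY}. For $\tau=0$ with vanishing features, we do not know whether the exponent $1/2$ can be improved. Strong convexity is used only to pass from target objectives to target reconstructions. Smoothed ReLU networks are admissible as learned extractors, but we have not verified (A1) for them as reference extractors. We also do not prove that gradient training attains a small source error.

\section{Conclusions}\label{sec:conclusion}

We proved that, for regularizers built from a shared extractor, a convolutional adapter and the $(2,1)$-norm, one source domain stably determines a generic extractor. A model of the correct receptive field and width that fits this domain can then be adapted to every other domain sharing the extractor. Neighboring windows supply the variation that transfer theory usually obtains from many tasks. The guarantee is lost when the adapter is pointwise, or when the extractor is large enough to compute the source regularizer's local terms by itself.

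\end{document}
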